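\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Cl}{\mathcal{P}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Hc}{\mathsf{H}}
\newcommand{\Fc}{\mathsf{F}}
\newcommand{\sn}[1]{[\![#1]\!]}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\dv}{div}

\title{Denoising to Any Order in Any Dimension:\\
The Optimal Last Step of Score-Based Generative Models}
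\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion model knows the score only above some noise level $\sigma$, and its last step must remove the noise that is left. \citet{bb} showed that the two usual choices for this step are in conflict: half-denoising suits smooth densities and full-denoising suits singular ones. We construct, for every $k$, one denoiser that evaluates the score $2k^2-1$ times and uses no other information about the data. We bound its Wasserstein error for \emph{every} distribution in terms of local regularity. For data of smoothness $\beta\in[2,k+1]$ and effective dimension $m$, on a curved support or not, the error is $O((\sigma\sqrt m)^\beta)$, with a constant that depends neither on $m$ nor on the ambient dimension. If the denoiser is only known up to an $L^2$ error $\ep$, a randomized variant has error $O((\sigma\sqrt m)^\beta+\ep)$ for $\sigma\le m^{-3/2}$. We prove that this is optimal, jointly in $\sigma$, $m$ and $\ep$, up to a power of $\log(1/\ep)$, even among procedures that evaluate the score arbitrarily often.
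\end{abstract}

\section{Introduction}

Score-based generative models produce samples by removing Gaussian noise little by little \citep{song}. They do not follow this process to its end. The score is learned only above a smallest noise level $\sigma$, and a last step has to bridge the gap to the clean data. The number of score evaluations needed to reach level $\sigma$ is now well understood \citep[see][and arXiv:2612.31494]{ccdr,xp,wz}. Here we determine what the last step can achieve.

Let $X\sim\mu$ on $\R^d$, let $Z\sim\N(0,I)$ be independent of $X$, and let $p_\tau$ be the density of $X+\tau Z$. Knowing the score at level $\tau$ amounts to knowing
\[
D(y,\tau)=\E[X\mid X+\tau Z=y]=y+\tau^2\nabla\log p_\tau(y).
\]
Given $Y=X+\sigma Z$, we want a point whose law is close to $\mu$, computed from $D$ at levels $\tau\ge\sigma$.

\citet{bb} compare full-denoising, $D(Y,\sigma)$, with the half-denoising $\frac12(Y+D(Y,\sigma))$ of \citet{hyv}. For a smooth density their Wasserstein errors are $O(\sigma^2)$ and $O(\sigma^4)$. For data on an $m$-dimensional subspace the ranking is reversed, since half-denoising leaves an error of at least $\frac12\sigma\sqrt{d-m}$. On a curved manifold they derive from \citet{adr} a bound of order $\sigma\sqrt{m\log(1/\sigma)}$ for full-denoising. They ask whether it can be improved to $\sigma^2$, and whether the amount of denoising can be adapted to the data.

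\citet[Proposition~5]{zhang} has since obtained the sharp order $\sigma^2$ for full-denoising on a fixed closed manifold. \citet{lyu} analyze the same step for the empirical score, with bounds free of the ambient dimension. In the other direction, \citet{liang1,liang2} refines half-denoising for smooth densities, to second order in $\R^d$ and to every order on the line. These results treat the two kinds of data separately. They leave open whether $\sigma^2$ is a barrier on curved supports, how the best error depends on the dimension, and whether high orders survive when the score is learned.

\medskip\noindent
\textbf{Contributions.} We answer these three questions.
\begin{itemize}
\item We define a denoiser of any order $k$ that alternates a correction modeled on half-denoising with one modeled on full-denoising. We bound its error for every distribution. On data of smoothness $\beta$ the bound is $(\sigma\omega)^\beta$, where $\omega^2\le d$ is an effective dimension, and its constant depends on no dimension (Section~\ref{sec:main}).
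\item We show that at small noise the same bound holds, plus a constant times the error, for any score estimate that is accurate in $L^2$. The number of evaluations still depends only on $k$ (Section~\ref{sec:learned}).
\item We prove a lower bound that matches this one up to a logarithmic factor, including its dependence on the dimension (Section~\ref{sec:lower}).
\item We apply these results to unions of manifolds of different dimensions and to Lipschitz scores, and we identify the smallest noise level that a model has to learn (Section~\ref{sec:cons}).
\end{itemize}

\section{Notations}
\begin{itemize}
\item $S$ is the support of $\mu$, $\Law(V)$ is the law of $V$, $\mu_\tau=\Law(X+\tau Z)$, and $W_p$ is the $p$-Wasserstein distance.
\item $\|\cdot\|$ is the Euclidean norm, $B(x,r)$ is the open ball, $\|V\|_p=(\E\|V\|^p)^{1/p}$, and $a\wedge b=\min(a,b)$. Derivatives are multilinear maps, measured in operator norm.
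\item For $b\ge1$ and $n=\lceil b\rceil-1$, $[f]_b$ is the largest of the sup norms of $\nabla f,\dots,\nabla^nf$ and of the $(b-n)$-H\"older constant of $\nabla^nf$. On a convex set it bounds the Lipschitz constant of $f$.
\item The constants $C,c>0$ may change from line to line. They depend only on the exponents $k,\beta,p,q,M$ introduced below, and $C_j$ also depends on $j$. \emph{They never depend on a dimension or on $\mu$.} We write $A=O(B)$ for $\|A\|\le CB$.
\end{itemize}

\section{Alternating Half and Full Corrections Denoises to Any Order}
\label{sec:main}

We first look at Gaussian variables, which suggest the construction. We then define the denoiser and the two quantities that govern its error, and state the main result.

\subsection{Gaussian Variables}

With the noise level as time \citep{karras}, the probability flow ODE reads
\begin{equation}\label{eq:ode}
y_\tau-\tau\,\dot y_\tau=D(y_\tau,\tau),\qquad y_\sigma=Y,
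\end{equation}
and $y_\tau\sim\mu_\tau$ for all $\tau>0$. To denoise is to guess the end of this curve from its behavior at levels $\tau\ge\sigma$. As observed by \citet{bb}, full-denoising is an Euler step in the variable $\tau$, and half-denoising is an Euler step in the variable $\tau^2$.

For $\mu=\N(0,v)$ we have $y_\tau=Y\sqrt{(v+\tau^2)/(v+\sigma^2)}$. This is linear in $\tau$ when $v=0$ and nearly linear in $\tau^2$ when $v\gg\sigma^2$, which explains the conflict between the two steps. In both cases the curve is close to a polynomial in $\tau$. We therefore look for a polynomial that nearly solves \eqref{eq:ode} on $[\sigma,2\sigma]$, and evaluate it at $0$.

\subsection{The Denoiser}

Fix an integer $k\ge1$, write $t=\tau/\sigma$, and let $t_i=1+i/k$ for $0\le i\le k$. Let $\gamma:\R\to\R^d$ be a polynomial of degree at most $k$. Its \emph{residual} is the polynomial $\rho(t)=\sum_{j=0}^k\rho_jt^j$ defined by
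\begin{equation}\label{eq:res}
\rho(t_i)=D(\gamma(t_i),\sigma t_i)-\gamma(t_i)+t_i\gamma'(t_i),\qquad 0\le i\le k.
\end{equation}
We use two corrections, both of which preserve $\gamma(1)$:
\[
(\Hc\gamma)(t)=\gamma(t)-\sum_{j\ne0}\frac{\rho_j}{j}\,(t^j-1),
\qquad
(\Fc\gamma)(t)=\gamma(t)-\sum_{j\ne1}\frac{\rho_j}{j-1}\,(t^j-t).
\]
To leading order, $\Hc$ solves \eqref{eq:ode} in the directions along which the data has a density, and its factor $1/2$ at $j=2$ is that of half-denoising. Likewise $\Fc$ solves it in the directions across the support, as full-denoising does. Applying both spares us from knowing which direction is which.

\begin{definition}
Let $\gamma_0(t)=D(y,\sigma)+t\,(y-D(y,\sigma))$. The \emph{denoiser of order $k$} is
\[
\Phi_k(y)=\big((\Fc\Hc)^{k-1}\gamma_0\big)(0),
\]
where the residual is recomputed before each correction.
\end{definition}

Thus $\Phi_1$ is full-denoising. In general $\Phi_k$ evaluates $D$ at $2k^2-1$ points, at levels in $[\sigma,2\sigma]$, and otherwise only forms fixed linear combinations. Correcting a polynomial through its residual is the idea of spectral deferred correction \citep{dgr}, and polynomial collocation is used for diffusion models by \citet{gcs}. What is specific here is the pair $(\Hc,\Fc)$, which gains a power of $\sigma$ at each pass although \eqref{eq:ode} is singular at $\tau=0$.

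\subsection{Dimension and Regularity of a Distribution}

We measure dimension by the size of the set of secant directions, as in the study of random projections of manifolds \citep{bw}. Define the seminorm
\[
|z|_S=\sup_{x\ne x'\in S}\frac{\langle z,x-x'\rangle}{\|x-x'\|},
\]
which is $0$ if $S$ is a point. We say that $\mu$ has \emph{width at most} $\omega\ge1$ if $\E|Z|_S\le\omega$. One can always take $\omega=\sqrt d$, and $\omega=\sqrt m$ on a subspace of dimension $m\ge1$. Manifolds are treated in Section~\ref{sec:manifold}.

Regularity is measured point by point.

\begin{definition}\label{def:reg}
Let $\beta\ge2$ and $\omega\ge1$. We say that $\mu$ has a \emph{chart of radius $r$ at $x$} if $\Law((X-x)/r)$ is proportional to a sum $\nu_0+\nu_1$ of two measures of the following form.
\begin{itemize}
\item $\nu_0$ is the image by a map $\Psi$ of $e^{h(u)}du$, where $du$ is the uniform probability on the closed unit ball of $\R^m$, for some $0\le m\le\omega^2$. Here $\nabla\Psi(0)$ is an isometry from $\R^m$ into $\R^d$, and
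\[
\Psi(0)=0,\qquad h(0)=0,\qquad[\nabla\Psi]_{\beta-1}\le1,\qquad[h]_{\beta-1}\le\omega^2.
\]
\item $\nu_1$ gives no mass to $B(0,1/4)$.
\end{itemize}
A \emph{regularity radius} is a measurable function $r:\R^d\to[0,\infty)$ such that, whenever $r(x)>0$, there is a chart of radius $r(x)$ at $x$ with $\int e^{-\omega^2\|v\|^2}d\nu_1(v)\le e^{\omega^2}$.
\end{definition}

In words, at scale $r(x)$ the distribution is a $C^{\beta-1}$ density on a $C^\beta$ manifold, and the mass further away is not overwhelming. The dimension $m$ may depend on $x$. The case $m=d$ is a density on $\R^d$ and the case $m=0$ is an atom. The density may vary by a factor $e^{\omega^2}$ within a chart, which is the natural scale in high dimension. The function $r=0$ is always a regularity radius.

\subsection{The Error Bound}

\begin{theorem}\label{thm:main}
Let $2\le\beta\le k+1$ and $1\le p<q<\infty$. Let $\mu$ be any distribution on $\R^d$, with width at most $\omega$ and regularity radius $r$. For $\sigma>0$, set
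\[
\eta(x)=1\wedge\frac{\sigma\omega}{r(x)},\qquad
\B(\sigma)=\sigma\omega\,\big\|\eta(X)^{\beta-1}\big\|_q .
\]
Then
\[
W_p\big(\Law(\Phi_k(Y)),\mu\big)\le C\,\B(\sigma),
\]
where $C$ depends only on $k,\beta,p,q$. In particular, if $r\ge r_0$ on $S$, the error is at most $Cr_0(\sigma\omega/r_0)^\beta$.
\end{theorem}
(The proofs are gathered in the appendices.)

\medskip\noindent\textbf{Remarks:}
\begin{itemize}
\item The denoiser does not depend on $\beta$, $\omega$ or $r$, so the bound holds for their best values. With no regularity at all it is $C\sigma\omega$. With $k=3$ and $\beta=4$, one formula has order $\sigma^4$ on densities, on manifolds and on atoms.
\item The noise enters only through $\sigma\omega$, the size of its component along the data. Its full norm $\sigma\sqrt d$ may be far larger than the support.
\item Boundaries and crossings are allowed, and they cost according to the mass around them. If $\Pb(r(X)\le u)$ is of order $u^a$ with $a<q(\beta-1)$, the bound is of order $\sigma^{1+a/q}$.
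\item The proof shows that near a regular point, $D$ is a polynomial in $(y,\tau^2)$ up to an error of order $(\sigma\omega)^\beta$. The usual Laplace expansion needs $\sigma m\ll1$ \citep[see][]{kats}. We use instead repeated integrations by parts, in the manner of Stein's method and of the Schwinger--Dyson equations. Each of them costs only $\sigma^2m$. We then remove the singularity of \eqref{eq:ode} by writing $y_\tau$ as a point of the manifold plus $\tau$ times a vector.
\end{itemize}

\section{Learned Scores Are Enough}
\label{sec:learned}

Training yields a measurable function $\widehat D$ that is accurate only on average. We say that it has \emph{$L^p$ error $\ep$ at level $\tau$} if
\[
\big\|\widehat D(X+\tau Z,\tau)-D(X+\tau Z,\tau)\big\|_p\le\ep .
\]
For $p=2$, the square of the left-hand side is the excess denoising loss. This says nothing about the points $\gamma(t_i)$, which are computed from $\widehat D$ itself. Adding randomness is a known remedy for ODE samplers \citep[see][and arXiv:2612.49447]{pfode}, but it creates an error proportional to the added noise. We cancel this error by extrapolation.

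Define $\widehat\Phi_k$ as $\Phi_k$, with three changes. The curve $\gamma_0$ uses $\widehat D(Y,\sigma)$. Each value $D(y,\tau)$ in \eqref{eq:res} is replaced by
\begin{equation}\label{eq:jit}
\sum_{l=1}^{k+1}(-1)^{l-1}\binom{k+1}{l}\,\widehat D\big(y+l\sigma g,\sqrt{\tau^2+l^2\sigma^2}\big),
\end{equation}
with a fresh $g\sim\N(0,I)$ shared by the $k+1$ terms. Finally, the output is projected on the closed ball of center $\widehat D(Y,\sigma)$ and radius $\sigma$. This takes fewer than $2(k+1)^3$ evaluations.

\begin{theorem}\label{thm:robust}
In the setting of Theorem~\ref{thm:main}, assume that $\widehat D$ has $L^p$ error $\ep$ at all levels in $[\sigma,(k+3)\sigma]$. Then for every $M\ge1$,
\[
W_p\big(\Law(\widehat\Phi_k(Y)),\mu\big)\le
C\Big(\ep+\B(\sigma)+\sigma\omega\,\big\|(1\wedge\omega\eta(X))^M\big\|_q\Big).
\]
\end{theorem}

No smoothness of $\widehat D$ is assumed, and $\ep$ is not multiplied by any dimension. The last term is negligible at small noise. To make this precise, let $\Cl(\beta,\omega,r_0)$ be the set of distributions, in any ambient dimension, that have width at most $\omega$ and a regularity radius with $\|1/r(X)\|_{6\beta}\le1/r_0$.

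\begin{corollary}\label{cor:robust}
Let $2\le\beta\le k+1$, $\mu\in\Cl(\beta,\omega,r_0)$ and $\sigma\omega^3\le r_0$. If $\widehat D$ has $L^2$ error $\ep$ at all levels in $[\sigma,(k+3)\sigma]$, then
\[
W_2\big(\Law(\widehat\Phi_k(Y)),\mu\big)\le C\Big(r_0\Big(\frac{\sigma\omega}{r_0}\Big)^{\beta}+\ep\Big).
\]
\end{corollary}

This is Theorem~\ref{thm:robust} with $p=2$, $q=3$ and $M=2(\beta-1)$, since $(\sigma\omega^2/r_0)^2\le\sigma\omega/r_0$.

\section{No Denoiser Does Better}
\label{sec:lower}

We call \emph{procedure} any randomized rule that returns a point given $Y$ and the whole function $\widehat D$ on $\R^d\times[\sigma,\infty)$. It may know $\beta,\omega,r_0,\ep$ and use unlimited computation.

\begin{theorem}\label{thm:lower}
For every $\beta\ge2$ there are $C,c>0$ with the following property. Let $\omega\ge C$, $\sigma\omega^3\le r_0$ and $0<\ep\le\sigma/4$. There is a dimension $d$ such that, for every procedure, some $\mu\in\Cl(\beta,\omega,r_0)$ on $\R^d$ and some $\widehat D$ with $L^2$ error $\ep$ at all levels $\tau\ge\sigma$ lead to an output $\widehat X$ with
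\[
W_1\big(\Law(\widehat X),\mu\big)\ge
c\Big(r_0\Big(\frac{\sigma\omega}{r_0\sqrt{\log(r_0/\ep)}}\Big)^{\beta}+\ep\Big).
\]
\end{theorem}

Since $W_1\le W_2$, Corollary~\ref{cor:robust} is optimal up to a factor $\log^{\beta/2}(r_0/\ep)$. In particular the factor $\omega^\beta$ is necessary. The hard distributions lie on manifolds that oscillate in many normal directions at once. Along any one tangent direction they vary only on the length scale $\sigma\omega/\sqrt{\log(r_0/\ep)}$, yet noise of level $\sigma$ hides the phase of the oscillation.

\section{Consequences}
\label{sec:cons}

We now specialize these results to the two usual assumptions on the data, and then to complete samplers.

\subsection{Manifold Hypothesis}
\label{sec:manifold}

\begin{proposition}\label{prop:manifold}
Let $2\le\beta\le k+1$ and $\omega_0\ge1$. Assume that at every $x\in S$ there is a chart of radius $r_0$, with $\omega_0$ in place of $\omega$, and that $\mu(B(x,r_0/16))\ge e^{-\omega_0^2}$. Then $\mu\in\Cl(\beta,C\omega_0,r_0)$, and for all $\sigma>0$,
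\[
W_p\big(\Law(\Phi_k(Y)),\mu\big)\le Cr_0(\sigma\omega_0/r_0)^\beta .
\]
\end{proposition}

For suitable $r_0$ and $\omega_0$, this covers every positive $C^{\beta-1}$ density on a finite disjoint union of closed $C^\beta$ manifolds, whose dimensions may differ. Suppose that these dimensions are at most $m$, that the log-density has H\"older norm of order $m$ in the charts, and that the balls above have mass at least $e^{-O(m)}$. Then $\omega_0$ is of order $\sqrt m$. The case $k=1$ gives the rate $\sigma^2$ asked for by \citet{bb}, in the explicit form $m\sigma^2/r_0$. Larger $k$ show that this rate is not a barrier.

\subsection{Lipschitz Scores}

\begin{proposition}\label{prop:lip}
If $\mu$ has a positive density $p_X$ and $\nabla\log p_X$ is $L$-Lipschitz, then for all $\sigma>0$,
\[
W_p\big(\Law(\Phi_2(Y)),\mu\big)\le CL\sqrt d\,\sigma^3 .
\]
\end{proposition}

Under this assumption alone, the results of \citet{bb} give a $W_2$ bound of order $\sqrt{Ld}\,\sigma^2$. Seven evaluations thus gain one order, with an error per coordinate that is free of the dimension.

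\subsection{The Smallest Noise Level a Model Has to Learn}

Suppose that we want a small Wasserstein error $\alpha$ on the class $\Cl(\beta,\omega,1)$, with $\ep\le c\alpha$ polynomial in $\alpha$. Early stopping alone needs the score down to $\sigma\approx\alpha/\sqrt d$ on low-dimensional data. By Corollary~\ref{cor:robust} it is enough to learn it down to
\[
\sigma\approx\alpha^{1/\beta}/\omega,
\]
and by Theorem~\ref{thm:lower} this level cannot be raised by more than a factor of order $\sqrt{\log(1/\alpha)}$.

The step $\widehat\Phi_k$ can follow any sampler, such as that of \citet{ccdr}. Assume that $S$ lies in a known ball of radius $A$ and that the sampler reaches $\mu_\sigma$ within total variation $\delta$. If we project the output on this ball, the $W_2$ bound increases by at most $2A\sqrt\delta$.

\section{Conclusion}

There is no need to choose between half-denoising and full-denoising. Alternating the two corresponding corrections gives, in a number of evaluations that depends only on the order, an error governed by the local regularity and the effective dimension of the data. At small noise this error is optimal up to a logarithm, and learned scores attain it.

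Some questions remain. For learned scores we prove the optimal rate when $\sigma\omega^3\le r_0$, whereas with exact scores the same rate holds for every $\sigma$. Near boundaries and crossings our bound has order lower than $\beta$, and we do not know the optimal order there. Finally, our denoisers use several noise levels above $\sigma$, so they do not apply directly to models trained at a single level.

\appendix

\section{The Diffusion ODE and a Bound for All Distributions}
\label{app:ode}

We use two standard facts \citep[Theorem~5.6 and Corollary~13.2]{blm}. The first is Gaussian concentration: if $f$ is $1$-Lipschitz, then $\Pb(f(Z)>\E f(Z)+u)\le e^{-u^2/2}$. The second is Dudley's inequality: $\E\sup_{v\in A}\langle Z,v\rangle\le C\int_0^\infty\sqrt{\log N(A,u)}\,du$, where $N(A,u)$ is the covering number of $A$ at radius $u$.

The function $D$ is smooth for $\tau>0$. Choose $A$ with $\mu(B(0,A))\ge1/2$. Jensen's inequality under the posterior gives
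\[
e^{\|y-D(y,\tau)\|^2/2\tau^2}\le\Big(\int e^{-\|y-x\|^2/2\tau^2}d\mu(x)\Big)^{-1}\le2e^{(\|y\|+A)^2/2\tau^2}.
\]
So $D$ grows at most linearly, and \eqref{eq:ode} has a solution on $(0,\infty)$. The heat equation $\partial_\tau p_\tau=\tau\Delta p_\tau$ is the continuity equation for the velocity $(y-D)/\tau$, hence $y_\tau\sim\mu_\tau$.

Let $\psi_\tau$ be the value at $t=0$ of the polynomial of degree at most $k$ that equals $y_{\tau t_i}$ at each node $t_i$.

\begin{lemma}\label{lem:apriori}
If $\mu$ has width at most $\omega$, then each variable $V$ among $D(Y,\sigma)$, $\Phi_k(Y)$, $\psi_\sigma$, $\psi_{2\sigma}$ satisfies $\|V-X\|_j\le C_j\sigma\omega$ for all $j\ge1$.
\end{lemma}

\begin{proof}
Fix $\tau$. Given $(X,Z)$, draw $X'$ from the posterior at the point $X+\tau Z$, and define $Z'$ by $X'+\tau Z'=X+\tau Z$. Then $Z'$ is standard Gaussian, and
\[
\|X'-X\|=|X'-X|_S\le\tau(|Z|_S+|Z'|_S).
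\]
Define $\Lambda_\tau\ge0$ by $e^{\Lambda_\tau^2}=\E[e^{\|X'-X\|^2/16\tau^2}\mid X,Z]$. By Cauchy--Schwarz and concentration, $\E e^{\Lambda_\tau^2}\le\E e^{|Z|_S^2/4}\le e^{C\omega^2}$. Hence $\|\Lambda_\tau\|_j\le C_j\omega$.

The function $L(z)=\tau^2\log\E[e^{\langle z,X'-X\rangle/\tau^2}\mid X,Z]$ is convex, with $L(0)=0$ and $\nabla L(z)=D(X+\tau Z+z,\tau)-X$. From $\langle z,v\rangle\le4\|z\|^2+\|v\|^2/16$ and $L(z)\ge-L(-z)$ we get $|L(z)|\le4\|z\|^2+\tau^2\Lambda_\tau^2$. Bounding the gradient by a difference quotient with step $\|z\|+\tau\Lambda_\tau$ gives
\begin{equation}\label{eq:growth}
\|D(X+\tau Z+z,\tau)-X\|\le C(\|z\|+\tau\Lambda_\tau)\qquad\text{for all }z\in\R^d.
\end{equation}
The choice $z=0$ handles $D(Y,\sigma)$.

Next, $z_\tau=y_\tau-X-\tau Z$ satisfies $z_\sigma=0$ and $\tau\dot z_\tau=z_\tau+X-D(y_\tau,\tau)$. By \eqref{eq:growth} and Gr\"onwall's lemma, $\|z_\tau\|\le C\int_\sigma^{4\sigma}\Lambda_u\,du$ on $[\sigma,4\sigma]$. Interpolation reproduces the line $X+\tau Z$, so this handles $\psi_\sigma$ and $\psi_{2\sigma}$.

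Finally, write each curve of the algorithm as $\gamma(t)=X+t\sigma Z+z(t)$. Initially $z(t)=(1-t)(D(Y,\sigma)-X)$. The residual interpolates $D-X-z+tz'$. By \eqref{eq:growth}, each correction therefore multiplies the size of the coefficients of $z$ by at most $C$ and adds at most $C\sigma\sum_i\Lambda_{\sigma t_i}$. There are $2k-2$ corrections.
\end{proof}

\section{Proofs}

\subsection{The Denoiser Near a Regular Point}

Fix $x$ with $\sigma\omega<r(x)$. All our constructions commute with translations and dilations. We may thus use \emph{local units}, in which $x=0$ and $r(x)=1$. We write $s=\sigma\omega=\eta(x)<1$.

\begin{lemma}\label{lem:local}
There exist a seminorm $\sn{\cdot}\le C\|\cdot\|$ with $\|\sn{Z}\|_j\le C_j\omega$ for all $j$, an orthogonal projection $P$, and a polynomial $Q(y,a)$ of degree at most $k$, even in $a$, such that the following holds whenever $s+\sn{y}\le\delta\le c$.
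\begin{itemize}
\item[(i)] For $1\le t\le k+3$,
\[
\|D(y,\sigma t)-Q(y,st)\|\le C\delta^{\beta+1}/s,\qquad\|\nabla_yQ(y,st)-P\|_\op\le C\delta .
\]
\item[(ii)] There is a polynomial $\gamma_*$ of degree at most $k$ with $\gamma_*(1)=y$, such that $\sn{\gamma_*}\le C\delta$ and $\|\gamma_*''\|\le C\delta^2$ on $[0,4]$, and
\[
\gamma_*(t)-t\gamma_*'(t)=Q(\gamma_*(t),st)+O(\delta^{k+1})\qquad\text{for }1\le t\le4 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $n=\lceil\beta\rceil-1$. Let $\Psi_0$ and $h_0$ be the Taylor polynomials at $0$ of $\Psi$ and $h$, of degrees $n$ and $n-1$. Put $R=\Psi-\Psi_0$, $J=\nabla\Psi(0)$ and $P=JJ^\top$. On the unit ball we have $\|u\|/2\le\|\Psi(u)\|\le3\|u\|/2$ and, almost everywhere,
\begin{equation}\label{eq:rem}
\|\nabla^iR(u)\|\le\|u\|^{\beta-i}\quad(i=0,1,2),\qquad\|\nabla(h-h_0)(u)\|\le\omega^2\|u\|^{\beta-2}.
\end{equation}

\emph{Step 1: the seminorm.} With $u$ and all $e,e_i$ ranging over the unit ball of $\R^m$, set
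\[
\sn{y}=|y|_S+\sum_{i=1}^n\sup\big|\langle y,\nabla^i\Psi(0)[e_1,\dots,e_i]\rangle\big|
+\sup\frac{s\,|\langle y,\nabla R(u)e\rangle|}{(s+\|u\|)^\beta}.
\]
The vectors tested in the sum form $C$-Lipschitz images of products of at most $n$ unit balls. By \eqref{eq:rem}, the vector tested in the last term is a $C$-Lipschitz function of $(u/s,e)$, with norm at most $C/(1+\|u/s\|)$. All these sets are therefore bounded, with covering number at most $(C/\lambda)^{Cm}$ at radius $\lambda\le1$. Dudley's inequality gives $\E\sn{Z}\le\omega+C\sqrt m\le C\omega$, and concentration gives the higher moments.

\emph{Step 2: the posterior stays in the chart.} Let $\tau=\sigma t$ and $a=\tau\omega=st$. The posterior at $y$ is proportional to $w(v)\,d(\nu_0+\nu_1)(v)$, where $w(v)=\exp((2\langle y,v\rangle-\|v\|^2)/2\tau^2)$. Since $0\in S$, we have $|\langle y,v\rangle|\le\delta\|v\|$ on $S$, so
\[
-\frac{\delta^2}{2\tau^2}-\frac{\|v\|^2}{\tau^2}\le\log w(v)\le\frac{\delta^2}{\tau^2}-\frac{\|v\|^2}{4\tau^2}.
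\]
Restricting to $\|u\|\le s$ and using $s/\tau\le\omega$ gives $\int w\,d\nu_0\ge s^m\exp(-4\omega^2-\delta^2/2\tau^2)$. If $\|v\|\ge1/16$ and $\delta$ is small, then $(1+\|v\|)w(v)\le Ce^{-c/\tau^2}e^{-\omega^2\|v\|^2}$. Moreover $\int e^{-\omega^2\|v\|^2}d(\nu_0+\nu_1)\le2e^{\omega^2}$. As $m\le\omega^2$ and $1/\tau^2\ge c\omega^2/s^2$, we obtain for small $\delta$
\begin{equation}\label{eq:tail}
\int_{\|v\|\ge1/16}(1+\|v\|)\,w\,d(\nu_0+\nu_1)\le Ce^{-c/s^2}\int w\,d\nu_0 .
\end{equation}
Let $\pi$ be the probability on the unit ball of $\R^m$ proportional to $e^{-U/\tau^2}$, where
\[
U(u)=\tfrac12\|\Psi(u)\|^2-\langle y,\Psi(u)\rangle-\tau^2h(u).
\]
By \eqref{eq:tail}, both $\pi(\|u\|\ge1/8)$ and $D(y,\tau)-\E_\pi\Psi$ are $O(e^{-c/s^2})$. This is at most $C_j\delta^j$ for every $j$.

\emph{Step 3: integration by parts.} Tangent vectors are limits of secants, so $\|\nabla\Psi(u)^\top y\|\le2|y|_S$. Since $\nabla U=\nabla\Psi^\top(\Psi-y)-\tau^2\nabla h$, we get $\|\nabla U\|\le C$, and
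\[
\langle\nabla U(u),u\rangle\ge\tfrac12\|u\|^2-C\delta\|u\|\qquad\text{for }\|u\|\le1/4 .
\]
Let $\chi$ be a radial, nonincreasing, $8$-Lipschitz function, equal to $1$ for $\|u\|\le1/8$ and to $0$ for $\|u\|\ge1/4$. For every Lipschitz vector field $b$,
\begin{equation}\label{eq:ibp}
\E_\pi\langle\chi b,\nabla U\rangle=\tau^2\,\E_\pi\dv(\chi b).
\end{equation}
Take $b=\|u\|^ju$, for which $\dv(\chi b)\le(m+j)\chi\|u\|^j$. Since $\tau^2(m+j)\le C_j\delta^2$, Young's inequality gives $\E_\pi\chi\|u\|^{j+2}\le C_j\delta^2\,\E_\pi\chi\|u\|^j$. Hence
\begin{equation}\label{eq:mom}
\E_\pi\|u\|^j\le C_j\delta^j\quad\text{for all }j\ge0,
\qquad D(y,\tau)=\E_\pi\Psi_0+O(\delta^\beta).
\end{equation}
Define $U_0$ as $U$, with $\Psi_0,h_0$ in place of $\Psi,h$. Then
\[
\nabla U-\nabla U_0=\nabla R^\top(\Psi-y)+\nabla\Psi_0^\top R-\tau^2\nabla(h-h_0),
\]
and $\|\nabla R(u)^\top y\|\le\delta(s+\|u\|)^\beta/s$ by Step~1. With \eqref{eq:rem} and \eqref{eq:mom}, this yields $\E_\pi\|\nabla U-\nabla U_0\|\le C\delta^{\beta+1}/s$. If $b$ and $\nabla b$ are bounded by $C$, then $\tau^2|\dv b|\le C\tau^2m\le C$, so Step~2 lets us remove $\chi$ from \eqref{eq:ibp}. We obtain
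\begin{equation}\label{eq:stein}
\E_\pi\langle b,\nabla U_0\rangle=\tau^2\,\E_\pi\dv b+O(\delta^{\beta+1}/s).
\end{equation}

\emph{Step 4: the polynomial.} Call a polynomial in $(u,y,a)$ \emph{controlled} if it is even in $a$, its degree is at most $C$, and its homogeneous part of degree $j$ is bounded by $C(\|u\|+\sn{y}+|a|)^j$ for each $j$. By polarization, the associated multilinear forms, and hence the derivatives, obey the corresponding bounds with dimension-free constants. The vector field
\[
G(u,y,a)=u-\nabla U_0=u-\nabla\Psi_0(u)^\top(\Psi_0(u)-y)+a^2\,\nabla h_0(u)/\omega^2
\]
is controlled. It equals $J^\top y$ plus terms of degree at least $2$, because $J^\top J=I$. For a controlled scalar $f$, define
\[
b_f=\int_0^1\nabla_uf(\lambda u,y,a)\,d\lambda,\qquad
\T f=\langle b_f,G\rangle+\frac{a^2}{\omega^2}\dv_ub_f .
\]
Since $|\dv_ub_f|\le m\|\nabla_ub_f\|_\op$ and $m\le\omega^2$, the polynomial $\T f$ is controlled. We have $f=f|_{u=0}+\langle b_f,u\rangle$ and $u=G+\nabla U_0$, so \eqref{eq:stein} gives
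\begin{equation}\label{eq:rec}
\E_\pi f=f|_{u=0}+\E_\pi\T f+O(\delta^{\beta+1}/s).
\end{equation}

The linear map $\T$ annihilates terms that do not involve $u$. It sends any other term to terms of higher total degree, or of the same total degree and lower degree in $u$. Thus, for $N=(k+1)^2$, all terms of $\T^Nf$ have degree greater than $k$, and $\E_\pi\T^Nf=O(\delta^{k+1})$ by \eqref{eq:mom}.

For $e\in\R^d$, take $f=\langle e,\Psi_0\rangle$ and let $\langle e,Q(y,a)\rangle$ be the part of degree at most $k$ of $\sum_{l<N}(\T^lf)|_{u=0}$. This expression is linear in $e$, and it is controlled uniformly over unit vectors $e$. It therefore defines a controlled $Q$, equal to $Py$ plus terms of degree at least $2$. The bound on $\nabla_yQ$ follows. The bound on $D-Q$ follows from \eqref{eq:mom}, from $N$ applications of \eqref{eq:rec}, and from $\delta^{k+1}\le\delta^\beta\le\delta^{\beta+1}/s$. This proves (i).

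\emph{Step 5: the value of $Q$ at zero noise.} For $\sn{y}\le c$, the map $u\mapsto G(u,y,0)$ is a $\frac12$-contraction of a small ball. Its fixed point $\bar u(y)$ satisfies $\|\bar u(y)\|\le C\sn{y}$. Differentiating the fixed point equation shows, by induction, that $\|\nabla^j\bar u(y)[z_1,\dots,z_j]\|\le C_j\prod_i\sn{z_i}$. By uniqueness, $\bar u(\Psi_0(u))=u$ for small $u$.

At the point $(\bar u(y),y,0)$ the identity $f=f|_{u=0}+\T f$ is exact. Iterating it as in Step~4 gives $Q(y,0)=\Psi_0(\bar u(y))+O(\sn{y}^{k+1})$. Hence
\[
\widetilde Q(y,a)=\Psi_0(\bar u(y))+Q(y,a)-Q(y,0)
\]
differs from $Q$ by $O(\sn{y}^{k+1})$. It is even in $a$, and its derivatives are bounded with respect to the seminorm $\sn{y}+|a|$.

\emph{Step 6: the curve.} Consider the following system for $u(t)\in\R^m$ and $z(t)\in\R^d$, with $u(1)=0$ and $z(1)=y$:
\begin{align*}
u'&=-\nabla\bar u(\Psi_0(u))\,z,\\
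z'&=-\int_0^1(1-\lambda)\,\nabla^2\widetilde Q\big(\Psi_0(u)+\lambda tz,\lambda ts\big)\big[(z,s),(z,s)\big]\,d\lambda .
\end{align*}
We have $\|u'\|\le C\sn{z}$ and $\|z'\|\le C(\sn{z}+s)^2$. For small $\delta$ the solution thus exists on $[1,4]$, with $\sn{z}\le2\delta$ and $\|u\|\le C\delta$. In the unknowns $(u,z/\delta)$ and the time $\delta t$, the right-hand side and its derivatives of each order are bounded. Therefore $\|u^{(j)}\|\le C_j\delta^j$ and $\|z^{(j)}\|\le C_j\delta^{j+1}$ for $j\ge1$.

Put $v(t)=\Psi_0(u(t))$ and $\widetilde\gamma(t)=v(t)+tz(t)$. Then $\sn{\widetilde\gamma'}\le C\delta$, and $\|\widetilde\gamma^{(j)}\|\le C_j\delta^j$ for $j\ge2$. Step~5 gives $\widetilde Q(v,0)=v$, $\partial_a\widetilde Q(v,0)=0$ and $\nabla_y\widetilde Q(v,0)z=-v'$. Taylor's formula at $(v,0)$ then reads
\[
\widetilde Q(\widetilde\gamma,st)=v-tv'-t^2z'=\widetilde\gamma-t\widetilde\gamma' .
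\]
Let $\gamma_*$ be the Taylor polynomial of degree $k$ of $\widetilde\gamma$ at $t=1$. On $[1,4]$, both $\gamma_*-\widetilde\gamma$ and its derivative are $O(\delta^{k+1})$. This proves (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Condition on $X=x$ with $\eta(x)<1$, and use local units, so that $Y=\sigma Z$. Set
\[
\delta=s+\sn{Y},\qquad\theta=\delta^{\beta+1}/s,\qquad\G=\{\delta\le c_1\sqrt s\},
\]
where the small constant $c_1$ is chosen last. The ratio $\delta/s$ has bounded moments of all orders, so
\begin{equation}\label{eq:good}
\|\theta\|_j\le C_js^\beta,\qquad\Pb(\G^c)\le C_js^j\qquad\text{for all }j\ge1 .
\end{equation}
On $\G$ we have $\delta\le c_1$ and $\theta\le c_1^2\delta$. Let $\gamma_*$ be the curve through $Y$ given by Lemma~\ref{lem:local}. Part (i) of the lemma applies, with $C\delta$ in place of $\delta$, at all points within distance $O(\delta)$ of this curve. The next two paragraphs take place on $\G$.

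\emph{The exact trajectory.} Let $z(t)=y_{\sigma t}-\gamma_*(t)$, so that $z(1)=0$. By \eqref{eq:ode} and Lemma~\ref{lem:local}, $\|z'\|\le C(\|z\|+\theta)$ as long as $\|z\|\le\delta$. Gr\"onwall's lemma gives $\|z\|\le C\theta<\delta$ on $[1,4]$. Hence
\begin{equation}\label{eq:traj}
y_{\sigma t}=\gamma_*(t)+O(\theta),\qquad\psi_\sigma=\gamma_*(0)+O(\theta),\qquad\psi_{2\sigma}=\gamma_*(0)+O(\theta).
\end{equation}

\emph{The corrections.} Let $\gamma=\gamma_*+e$, where $e(t)=\sum_je_jt^j$ satisfies $e(1)=0$. Write $\|e\|=\max_j\|e_j\|$, and assume that $\|e\|\le C\delta$. By Lemma~\ref{lem:local}, at each node the residual equals $Pe-e+te'+O(\delta\|e\|+\theta)$. Therefore
\begin{equation}\label{eq:rho}
\rho_j=j\,Pe_j+(j-1)(I-P)e_j+O(\delta\|e\|+\theta).
\end{equation}
Up to this error, each correction acts linearly and separately on $Pe$ and on $(I-P)e$. The correction $\Hc$ turns $Pe$ into
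\[
Pe(t)-\sum_{j\ne0}Pe_j(t^j-1)=Pe(1)=0,
\]
and the correction $\Fc$ turns $(I-P)e$ into
\[
(I-P)\Big(e(t)-\sum_{j\ne1}e_j(t^j-t)\Big)=t\,(I-P)e(1)=0 .
\]
It follows that
\begin{equation}\label{eq:contract}
\|\Hc\gamma-\gamma_*\|\le C(\|e\|+\theta),\qquad\|\Fc\Hc\gamma-\gamma_*\|\le C(\delta\|e\|+\theta).
\end{equation}
We have $\gamma_*'(1)=Y-D(Y,\sigma)+O(\theta)$ and $\gamma_*''=O(\delta^2)$, so $\|\gamma_0-\gamma_*\|\le C(\delta^2+\theta)$. After $k-1$ passes the error is $O(\delta^{k+1}+\theta)=O(\theta)$. Thus $\Phi_k(Y)=\gamma_*(0)+O(\theta)$.

\emph{Averaging over $x$.} Consider the scale-invariant quantity
\[
T=\frac{\|\Phi_k(Y)-\psi_\sigma\|+\|\psi_\sigma-\psi_{2\sigma}\|}{\sigma\omega}.
\]
We have shown that $T\le C\theta/s$ on $\G$. By \eqref{eq:good},
\[
\E[(1\wedge T)^q\mid X=x]\le C\eta(x)^{(\beta-1)q},
\]
and this is trivially true when $\eta(x)=1$. By Lemma~\ref{lem:apriori}, $\|T\|_j\le C_j$ for all $j$. Since $T\le(1\wedge T)(1+T)$ and $p<q$, H\"older's inequality gives
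\begin{equation}\label{eq:onescale}
\|\Phi_k(Y)-\psi_\sigma\|_p+\|\psi_\sigma-\psi_{2\sigma}\|_p\le C\B(\sigma).
\end{equation}

\emph{Summing over scales.} We conclude by the telescoping argument behind Marchaud's inequality in approximation theory. For every $\tau$, the pair $(\psi_\tau,\psi_{2\tau})$ is a deterministic function of $y_\tau\sim\mu_\tau$. So \eqref{eq:onescale}, applied at level $\tau$, gives $\|\psi_\tau-\psi_{2\tau}\|_p\le C\B(\tau)$. Similarly, Lemma~\ref{lem:apriori} gives $W_p(\Law(\psi_\tau),\mu)\le C\tau\omega$, which tends to $0$ with $\tau$. As $\B(2^{-j}\sigma)\le2^{-j}\B(\sigma)$,
\begin{equation}\label{eq:psi}
W_p(\Law(\psi_\sigma),\mu)\le\sum_{j\ge1}C\B(2^{-j}\sigma)\le C\B(\sigma).
\end{equation}
The theorem follows from \eqref{eq:onescale} and \eqref{eq:psi}.\qed

\subsection{Proof of Theorem~\ref{thm:robust}}

Number the uses of \eqref{eq:jit} by $n=1,\dots,N$, where $N=2k^2-2$. Let $(\widehat y_n,\tau_n)$ be the requested point and level, and let $g_n$ be the Gaussian draw. The levels $\tau_n$ are deterministic. Let $\xi_n$ be the sum of $\|\widehat D-D\|$ over the $k+1$ evaluations, and let $\xi_0=\|\widehat D(Y,\sigma)-D(Y,\sigma)\|$. Set
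\[
\Xi_n=1\wedge\frac{\xi_0+\dots+\xi_n}{\sigma},\qquad
\Delta_n=1\wedge\frac{\|\widehat y_n-y_{\tau_n}\|}{\sigma},\qquad
\zeta(x)=1\wedge\omega\eta(x).
\]

\emph{Change of measure.} For a measurable $f:\R^d\to[0,1]$, a vector $z$ and any $j\ge1$,
\begin{equation}\label{eq:shift}
\E f(Z+z)\le e^{3/2}\,\E f(Z)+C_j(1\wedge\|z\|)^j .
\end{equation}
Indeed, when $\|z\|\le1$, the likelihood ratio at $Z+z$ is $e^{\langle z,Z\rangle+\|z\|^2/2}$. It is at most $e^{3/2}$ unless $\langle z,Z\rangle>1$, which has probability at most $C_j\|z\|^j$.

The point $y_{\tau_n}+l\sigma g_n$ has exactly the law $\mu_\tau$ with $\tau^2=\tau_n^2+l^2\sigma^2$, so the $L^p$ error there is at most $\ep$. We apply \eqref{eq:shift} to $g_n$, conditionally on everything drawn before it. We take $j=Mp$, the shift $(\widehat y_n-y_{\tau_n})/l\sigma$, and for $f$ the $p$-th power of $1\wedge\|\widehat D-D\|/\sigma$. This gives
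\begin{equation}\label{eq:xi}
\|\Xi_n\|_p\le\|\Xi_{n-1}\|_p+C\big(\ep/\sigma+\|\Delta_n^M\|_p\big),\qquad\|\Xi_0\|_p\le\ep/\sigma .
\end{equation}

\emph{Propagation of the errors.} Condition on $X=x$ with $\eta(x)<1$, and use local units. Define $\theta$ and $\G$ as before, now with $\delta=s+\sn{Y}+\sum_n\sn{\sigma g_n}$. The bounds \eqref{eq:good} and \eqref{eq:traj} remain true. Let $V=1\wedge(\delta^2+\theta)/\sigma$ on $\G$, and $V=1$ otherwise. Since $s^2/\sigma=s\omega$ and $\beta\ge2$,
\begin{equation}\label{eq:V}
\E[V^j\mid X=x]\le C_j\zeta(x)^j\qquad\text{for all }j\ge1 .
\end{equation}

Because $Q$ is even in $a$, the map $l\mapsto Q(y+l\sigma g,s\sqrt{t^2+l^2})$ is a polynomial of degree at most $k$. The weights in \eqref{eq:jit} return its value at $l=0$. On $\G$, the $n$-th use of \eqref{eq:jit} therefore returns $Q(\widehat y_n,\omega\tau_n)+O(\theta+\xi_n)$, provided that $\sn{\widehat y_n}\le C\delta$.

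Since $\sigma\le\delta$, we may repeat \eqref{eq:rho} and \eqref{eq:contract}, with $\theta$ increased by the errors made so far, as long as these sum to less than $\sigma$. Every curve computed before the $n$-th use is then within $C(\delta^2+\theta+\sigma\Xi_{n-1})$ of $\gamma_*$. With \eqref{eq:traj}, this shows that
\[
\Delta_n\le C(V+\Xi_{n-1}).
\]
The inequality is trivial outside $\G$ or if $\Xi_{n-1}=1$. By \eqref{eq:V}, and since $\Xi_{n-1}\le1\le M$,
\[
\E[\Delta_n^{Mp}\mid X=x]\le C\big(\zeta(x)^{Mp}+\E[\Xi_{n-1}^p\mid X=x]\big),
\]
which is also trivial when $\eta(x)=1$. We average over $x$ and insert the result in \eqref{eq:xi}. By induction on $n$,
\begin{equation}\label{eq:xifinal}
\sigma\|\Xi_N\|_p\le C\big(\ep+\sigma\|\zeta(X)^M\|_p\big).
\end{equation}

\emph{The output.} Let $E=\|\widehat\Phi_k(Y)-\psi_\sigma\|$ and $E'=\|D(Y,\sigma)-\psi_\sigma\|$. The final projection ensures that $E\le\sigma+\xi_0+E'$, hence
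\begin{equation}\label{eq:split}
E\le(E\wedge2\sigma)+\xi_0+E'\,\mathbf 1_{E'>\sigma}.
\end{equation}
Suppose that $V\le c$ and $\Xi_N\le c$, for a small constant $c$. The first and last curves are then within $C\sigma(V+\Xi_N)$ of $\gamma_*$. So the projection does nothing and $E'\le\sigma$. Moreover \eqref{eq:contract} and \eqref{eq:traj} give $E\le C(\theta+\sigma\Xi_N)$. By \eqref{eq:good}, \eqref{eq:V} and Markov's inequality, for every $x$,
\begin{align*}
\E[(E\wedge2\sigma)^p\mid X=x]&\le C\Big(\big(\sigma\omega\,\eta(x)^{\beta-1}\big)^p+\sigma^p\zeta(x)^{Mp}+\sigma^p\,\E[\Xi_N^p\mid X=x]\Big),\\
\Pb(E'>\sigma\mid X=x)&\le C\zeta(x)^{Mq}.
\end{align*}
By Lemma~\ref{lem:apriori} and H\"older's inequality, $\|E'\mathbf 1_{E'>\sigma}\|_p\le C\sigma\omega\|\zeta(X)^M\|_q$. With \eqref{eq:xifinal} and \eqref{eq:split},
\[
\|E\|_p\le C\big(\ep+\B(\sigma)+\sigma\omega\|\zeta(X)^M\|_q\big).
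\]
We conclude with \eqref{eq:psi}.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We use Le Cam's two-point method. By scaling, we may assume that $r_0\le1$ is a constant, fixed below. Set
\[
m=\lfloor\omega^2/4\rfloor,\qquad\kappa=C_0\sqrt{\log(r_0/\ep)},\qquad\ell=\frac{\kappa}{\sigma\sqrt m},\qquad a=\ell^{-\beta},
\]
where $C_0$ is large. From $\sigma\omega^3\le1$ we get $\ell\ge1$, $a\le\sigma$ and $a\ell\le1/m$. Identify $\mathbb C^{2^m}$ with a real Euclidean space, and define
\[
f(u)=2^{-m/2}\big(e^{i\ell\langle\xi,u\rangle}\big)_{\xi\in\{\pm1\}^m},\qquad F_\pm(u)=(u,\pm af(u)).
\]
Let $\mu^\pm$ be the law of $F_\pm(W)$, with $W\sim\N(0,I_m/m)$. Thus $d=m+2^{m+1}$ and $\|f\|=1$.

\emph{Both laws belong to the class.} We have $\|\nabla f(u)e\|=\ell\|e\|$, and $\|\nabla^jf\|_\op\le C_j\ell^j$ by the inequalities of H\"older and Khintchine. So $\nabla F_\pm$ is $\lambda$ times an isometry, with $\lambda=\sqrt{1+a^2\ell^2}\le\sqrt2$. Interpolating between consecutive derivatives gives $[\nabla F_\pm]_{\beta-1}\le C$.

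At the point $F_\pm(w)$, take $r=c/(1+\|w\|)$ and
\[
\Psi(u)=\frac{F_\pm(w+ru/\lambda)-F_\pm(w)}{r},\qquad h(u)=\frac m2\big(\|w\|^2-\|w+ru/\lambda\|^2\big).
\]
For small $c$ these satisfy the bounds of Definition~\ref{def:reg}. The measure $\nu_1$ comes from $\|u\|>1$, where $\|\Psi(u)\|\ge\|u\|/\sqrt2$ and $h(u)\le\omega^2\|u\|^2/4$. The unit ball has volume at least $(4/m)^{m/2}$, so
\[
\int e^{-\omega^2\|v\|^2}d\nu_1\le(4\pi/\omega^2)^{m/2}(m/4)^{m/2}\le1 .
\]
Also $\|1/r\|_{6\beta}\le C$, which fixes $r_0$.

For the width, write $Z=(Z_1,Z_2)$. Then $|Z|_S\le\|Z_1\|+a\sup_{u,\|e\|\le1}\langle Z_2,\nabla f(u)e\rangle$. The vector $\nabla f(u)e/\ell$ is a bounded, $C$-Lipschitz function of $(\ell u,e)$, and by periodicity we may restrict $\ell u$ to $[0,2\pi]^m$. Dudley's inequality gives $\E|Z|_S\le\sqrt m+Ca\ell\sqrt{m\log(2m)}\le\omega/2+C\le\omega$.

\emph{Their denoisers are close.} Fix $\tau\ge\sigma$. We compute under a reference model, in which the observation is $y=(y_1,y_2)=(W,0)+\tau Z$. Given $y$, the variable $W$ has law $\N(\bar w,vI)$, where $v=(m+\tau^{-2})^{-1}\in[\sigma^2/2,1/m]$. Let $A=a^2/\tau^2\le1$, and
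\begin{gather*}
E_\pm=\exp\big(\pm a\langle f(W),y_2\rangle/\tau^2-A/2\big),\\
g_\pm=\E[E_\pm\mid y],\qquad n_\pm=\E\big[(F_\pm(W)-(\bar w,0))E_\pm\mid y\big].
\end{gather*}
Then $g_\pm$ is the density of $\mu^\pm_\tau$ with respect to the reference law of $y$, and the denoiser of $\mu^\pm$ is $D_\pm=(\bar w,0)+n_\pm/g_\pm$.

Let $W'$ be a conditionally independent copy of $W$, and let
\[
K=\langle f(W),f(W')\rangle=2^{-m}\sum_\xi e^{i\ell\langle\xi,W-W'\rangle}.
\]
Integrating over $y_2$ gives
\begin{align*}
\E(g_+-g_-)^2&=4\,\E\sinh(AK),\\
\E\|n_+-n_-\|^2&=4\,\E\big[\langle W-\bar w,W'-\bar w\rangle\sinh(AK)\big]+4a^2\,\E[K\cos\!\mathrm h(AK)].
\end{align*}
Only odd powers of $K$ appear. For odd $j$, $K^j$ is an average of terms $e^{i\langle z,W-W'\rangle}$ in which $z/\ell$ is a sum of $j$ sign vectors. All coordinates of such a sum are odd, so $v\|z\|^2\ge v\ell^2m\ge\kappa^2/2$. Moreover
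\[
\E e^{i\langle z,W-W'\rangle}=e^{-v\|z\|^2},\qquad
\E\big[\langle W-\bar w,W'-\bar w\rangle e^{i\langle z,W-W'\rangle}\big]=v^2\|z\|^2e^{-v\|z\|^2}.
\]
Summing the series, we find $\|g_+-g_-\|_2+\|n_+-n_-\|_2\le Ce^{-c\kappa^2}$.

Since $A\le1$ and $vm\le1$, Jensen's inequality shows that $g_\pm$, $1/g_\pm$ and $\|n_\pm\|$ have bounded moments of all orders. Write
\[
D_+-D_-=\frac{n_+-n_-}{g_+}+\frac{n_-(g_--g_+)}{g_+g_-}.
\]
By Cauchy--Schwarz its $L^1$ norm is at most $Ce^{-c\kappa^2}$, and its $L^8$ norm is bounded. By interpolation its $L^4$ norm is at most $Ce^{-c\kappa^2}$. By Cauchy--Schwarz again, so is its norm in $L^2(\mu^-_\tau)$. For large $C_0$, the function $\widehat D=D_+$ therefore has $L^2$ error $\ep$ for both laws, at all levels $\tau\ge\sigma$. In addition, $\mu^+_\sigma$ and $\mu^-_\sigma$ are within $1/2$ in total variation.

\emph{Conclusion.} Given this $\widehat D$, the output laws $\nu^\pm$ of a procedure are also within $1/2$ in total variation. The function $(x_1,x_2)\mapsto a\wedge\|x_2-af(x_1)\|$ is $2$-Lipschitz and takes values in $[0,a]$. It vanishes on the support of $\mu^+$ and equals $a$ on that of $\mu^-$. Hence
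\[
a\le2W_1(\nu^+,\mu^+)+2W_1(\nu^-,\mu^-)+a/2,
\]
and one of the two errors is at least $a/8=(\sigma\sqrt m/\kappa)^\beta/8$.

For the term $\ep$, apply the same argument to two Dirac masses at distance $\ep$. They belong to the class, their denoisers differ by $\ep$, and their noisy laws are within $1/2$ in total variation. This gives an error of at least $\ep/4$. The larger of the two bounds is at least half their sum.\qed

\section{Manifolds and Lipschitz Scores Fit Definition~\ref{def:reg}}

\begin{proof}[Proof of Proposition~\ref{prop:manifold}]
Scale so that $r_0=1$. At $x\in S$, write $\Law(X-x)=\kappa(\nu_0+\nu_1)$. The mass assumption gives $\kappa\nu_0(\R^d)\ge e^{-\omega_0^2}$, while $\nu_0(\R^d)\le e^{\omega_0^2}$. So $\nu_1(\R^d)\le1/\kappa\le e^{2\omega_0^2}$. The indicator of $S$ is therefore a regularity radius for any $\omega\ge2\omega_0$.

It remains to bound the width. A maximal $\frac18$-separated subset $\{x_i\}$ of $S$ has at most $e^{\omega_0^2}$ points. Let $\Psi_i$ be the chart at $x_i$, and let $A_i=\sup_{\|u\|,\|e\|\le1}\langle Z,\nabla\Psi_i(u)e\rangle$. Dudley's inequality gives $\E A_i\le C\omega_0$.

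Two points of $S$ at distance at most $1/8$ lie in a common ball $B(x_i,1/4)$. They are thus of the form $x_i+\Psi_i(u)$ and $x_i+\Psi_i(u')$ with $\|u\|,\|u'\|\le1/2$, and their distance is at least $\|u-u'\|/2$. Their secant contributes at most $2A_i$ to $|Z|_S$.

If instead $\|x-x'\|>1/8$, write $x-x'=(x-x_i)+(x_i-x_j)+(x_j-x')$, with $x_i,x_j$ the nearest points of the net. Then $\|x_i-x_j\|\le3\|x-x'\|$. Altogether,
\[
|Z|_S\le4\max_iA_i+3\max_{i\ne j}\frac{\langle Z,x_i-x_j\rangle}{\|x_i-x_j\|}.
\]
Concentration and a union bound give $\E|Z|_S\le C\omega_0$. Theorem~\ref{thm:main} concludes.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lip}]
Write $b=\nabla\log p_X$. Take $\beta=3$, $\omega^2=m=d$, $\Psi(u)=u$, and
\[
\frac1{r(x)}=\frac{4\|b(x)\|}{d}+2\sqrt{\frac Ld},\qquad h(u)=\log\frac{p_X(x+r(x)u)}{p_X(x)}.
\]
Then $[h]_2\le d$ on the unit ball, and $h(u)\le d\|u\|^2/2$ outside it. Hence
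\[
\int e^{-d\|v\|^2}d\nu_1\le(2\pi/d)^{d/2}(d/4)^{d/2}\le e^d,
\]
so $r$ is a regularity radius. Integrating the inequality $p_X(x+z)\ge p_X(x)e^{\langle b(x),z\rangle-L\|z\|^2/2}$ over $x$ gives $\E e^{\langle b(X),z\rangle}\le e^{L\|z\|^2/2}$. Thus $\|b(X)\|_j\le C_j\sqrt{Ld}$ and $\|\eta(X)\|_j\le C_j\sigma\sqrt L$. Theorem~\ref{thm:main} gives the bound $C\sigma\sqrt d\cdot L\sigma^2$.
\end{proof}

\end{document}
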